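\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of a Linear Lower Bound on the Number of Control Nodes of Majority Boolean Networks With Regular Dependency Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boolean networks (BNs) with majority update rules serve as models of gene regulation and opinion formation. Fok, Wong and Ching recently proved, by a probabilistic argument, that such a network with $n$ nodes and a $(2k+1)$-regular dependency graph, where $k\geq 1$, needs at least $d_{2k+1}n$ control nodes. Their constant $d_{2k+1}$ has order $k^{-3}$. We give a short proof by elementary linear algebra, which yields the larger bound $n/(8k^2+4k+1)$. More generally, if the dependency graph is $D$-regular with $D\geq 2$, and each node compares the unweighted sum of its inputs with a threshold, then at least $n/(2D^2-2D+1)$ control nodes are needed.
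\end{abstract}

\section{Introduction}\label{section:intro}

Since the work of Kauffman \cite{Kauffman}, Boolean networks (BNs) have been a standard discrete model of gene regulation. An intervention in the modeled system corresponds to overriding the updates of some nodes, and one would like to override as few nodes as possible.

The minimal controllability problem asks how many such control nodes are needed to steer a BN between any two states. Weiss et al.\ studied it for conjunctive BNs \cite{Weiss}, and Sun et al.\ gave bounds for several classes of BNs with prescribed degrees \cite{Sun}. Majority rules were taken up by Fok et al.\ \cite{FSAC}, whose lower bound grows with the number $n$ of nodes only if the control time is restricted. Fok, Wong and Ching removed this restriction \cite[Theorem 5.7 and Corollary 5.8]{FWC}. They showed that a majority BN with a $(2k+1)$-regular dependency graph, where $k\geq1$, needs at least $d_{2k+1}n$ control nodes, for an explicit constant $d_{2k+1}$ of order $k^{-3}$.

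This last theorem is our subject; we do not revisit the separate results of \cite{FWC} on XOR-BNs and cyclically partite networks. The proof in \cite{FWC}, which is the only one we know of, starts from the observation that the update functions of the uncontrolled nodes form a surjective map. It computes the joint distribution of two majority functions with one common input, and shows that their correlation increases with the number of common inputs. It then extracts many independent pairs of correlated outputs by a greedy procedure, and compares two estimates for the probability of an output pattern.

We keep the reduction to surjectivity and replace everything after it by a dimension count. Associate with each output the indicator vector of its inputs. Surjectivity makes these vectors linearly independent, and we show that they stay independent after a fixed proportion of the standard unit vectors is added. Hence the number of outputs falls short of $n$ by that proportion. Surjectivity enters through a single inequality, obtained by subtracting preimages of two complementary outputs. This device is classical: it appears in Rosenthal's work on $\ell_1$ \cite{Rosenthal}, and the same link between shattering and $\ell_1$ estimates is used in learning theory \cite{MS}. Our contribution is to exploit its equality case.

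The new proof has three advantages. First, it needs no probability, no correlation estimates and no binomial coefficients. Second, it improves $d_{2k+1}$ to $1/(8k^2+4k+1)$. Third, the value of the threshold plays no role, so the proof covers all unweighted threshold rules on $D$-regular dependency graphs with $D\geq2$.

Section \ref{section:prelim} recalls the control model and the reduction to surjectivity. Section \ref{section:bound} proves the lower bound and compares it with the earlier one. Section \ref{section:conclusions} closes with two questions.

\section{Preliminaries}\label{section:prelim}

Write $[n]\coloneqq\{1,\ldots,n\}$. A BN on the nodes $x_1,\ldots,x_n$ is specified by functions $f_1,\ldots,f_n:\{0,1\}^n\to\{0,1\}$. Given a set $U$ of control nodes, its state $\mathbf{x}(t)\in\{0,1\}^n$ evolves by
\begin{equation}
x_i(t+1)=
\begin{cases}
f_i(\mathbf{x}(t)) & \text{if } x_i\notin U,\\
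u_i(t)\oplus f_i(\mathbf{x}(t)) & \text{if } x_i\in U,
\end{cases}
\end{equation}
where $\oplus$ is addition modulo $2$ and the signals $u_i(t)\in\{0,1\}$ may be chosen freely.

\begin{definition}
The set $U$ renders the BN controllable if every state can be reached from every other state in finitely many steps by a suitable choice of signals.
\end{definition}

\begin{definition}
The dependency graph of a BN has an edge from $x_j$ to $x_i$ whenever $f_i$ depends on its $j$-th variable, with loops allowed. It is $D$-regular if all in-degrees and all out-degrees equal $D$.
\end{definition}

The next observation is \cite[Theorem 4.3]{FWC}. We include its proof for completeness.

\begin{proposition}\label{prop:surjective}
If $U$ renders a BN controllable, then the map $(f_i)_{x_i\notin U}:\{0,1\}^n\to\{0,1\}^{n-|U|}$ is surjective.
\end{proposition}

\begin{proof}
Extend a given assignment $\mathbf{y}$ of the uncontrolled nodes to a state of the BN, and drive the BN to this state from a different one. The state just before arrival is a preimage of $\mathbf{y}$.
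\end{proof}

\section{A General Lower Bound for Majority and Unweighted Threshold BNs}\label{section:bound}

After two definitions, we prove a lemma on signs (Lemma \ref{lemma:signs}) and deduce the bound for surjective maps (Theorem \ref{thm:main}). The bound on control nodes follows as Corollary \ref{coroll:control}.

\begin{definition}\label{def:map}
Let $D\geq2$ be an integer. A map $F=(f_1,\ldots,f_m):\{0,1\}^n\to\{0,1\}^m$ is a $D$-threshold map if there are $D$-element sets $T_1,\ldots,T_m\subseteq[n]$ and thresholds $\tau_1,\ldots,\tau_m\in[D]$ such that each $j\in[n]$ belongs to $T_i$ for at most $D$ values of $i$, and
\begin{equation}\label{eq:threshold}
f_i(\mathbf{x})=1 \iff \sum_{j\in T_i}x_j\geq\tau_i .
\end{equation}
We denote the indicator vector of $T_i$ by $\mathbf{a}_i\in\mathbb{R}^n$.
\end{definition}

Majority rules are the case $D=2k+1$ with all $\tau_i=k+1$. These maps are exactly the incomplete $(2k+1)$-$(2k+1)$-MAJORITY functions of \cite{FWC}.

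\begin{definition}
A set $K\subseteq[n]$ is separated if $|T_i\cap K|\leq1$ for all $i$. We write $\mathbb{R}^K$ for the subspace of vectors in $\mathbb{R}^n$ that vanish outside $K$.
\end{definition}

\begin{lemma}\label{lemma:signs}
Let $F$ be a surjective $D$-threshold map and let $K$ be separated. Suppose that $\mathbf{v}=\sum_i w_i\mathbf{a}_i$ lies in $\mathbb{R}^K$, where $w_1,\ldots,w_m\in\mathbb{R}$. Then for each $i$ with $w_i\neq0$ there is an index $j\in T_i\cap K$ such that $v_j$ has the same sign as $w_i$.
\end{lemma}

\begin{proof}
By surjectivity, choose $\mathbf{x},\mathbf{x}'\in\{0,1\}^n$ such that $f_i(\mathbf{x})=1$ exactly when $w_i>0$, and $f_i(\mathbf{x}')=1$ exactly when $w_i\leq0$. Put $\mathbf{z}\coloneqq\mathbf{x}-\mathbf{x}'\in\{-1,0,1\}^n$. By \eqref{eq:threshold}, the integer $\mathbf{a}_i\cdot\mathbf{z}$ is positive if $w_i>0$ and negative otherwise. Therefore
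\begin{equation}
\sum_i|w_i|
\;\leq\;\sum_i w_i\,(\mathbf{a}_i\cdot\mathbf{z})
\;=\;\mathbf{v}\cdot\mathbf{z}
\;\leq\;\sum_{j\in K}|v_j|
\;=\;\sum_i\ \sum_{j\in T_i\cap K}w_i\sgn(v_j).
\end{equation}
Since $K$ is separated, the $i$-th inner sum on the right has at most one term, so it is at most $|w_i|$. It must then equal $|w_i|$ for every $i$, which is the assertion.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D\geq2$. Every surjective $D$-threshold map $F:\{0,1\}^n\to\{0,1\}^m$ satisfies
\begin{equation}
n-m\;\geq\;\frac{n}{2D^2-2D+1}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lemma:signs}, applied to the empty set, shows that $\mathbf{a}_1,\ldots,\mathbf{a}_m$ are linearly independent. Their span $L$ thus has dimension $m$. Among the separated sets $K$ with $L\cap\mathbb{R}^K=\{\mathbf{0}\}$, choose a maximal one. Then $|K|\leq n-m$.

Let $N$ consist of the indices outside $K$ that lie in some $T_i$ meeting $K$, and let $R\coloneqq[n]\setminus(K\cup N)$. The degree constraints give $|N|\leq D(D-1)|K|$. We claim that
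\begin{equation}\label{eq:claim}
\text{each $j\in R$ lies in a set $T_p$ with $T_p\setminus\{j\}\subseteq N$.}
\end{equation}

Indeed, $K\cup\{j\}$ is separated because $j\notin N$. By maximality, some non-zero $\mathbf{v}=\sum_i w_i\mathbf{a}_i$ lies in $\mathbb{R}^{K\cup\{j\}}$. It does not lie in $\mathbb{R}^K$, so after a change of sign we have $v_j>0$. Hence $j\in T_p$ for some $p$ with $w_p>0$. Take any $l\in T_p\setminus\{j\}$. Then $l\notin K\cup\{j\}$, so $v_l=0$, and therefore $l\in T_q$ for some $q$ with $w_q<0$. By Lemma \ref{lemma:signs}, $T_q$ contains an element of $K\cup\{j\}$ at which $\mathbf{v}$ is negative. That element is not $j$, so $T_q$ meets $K$ and $l\in N$. This proves \eqref{eq:claim}.

Choose one set as in \eqref{eq:claim} for each $j\in R$. These $|R|$ sets are distinct, they avoid $K$, and each has $D-1$ elements in $N$. An element of $N$ lies in at most $D-1$ of them, since it also lies in a set meeting $K$. As $D\geq2$, it follows that $|R|\leq|N|$, and so
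\[
n\;\leq\;|K|+2|N|\;\leq\;(2D^2-2D+1)\,|K|\;\leq\;(2D^2-2D+1)(n-m). \qedhere
\]
\end{proof}

\begin{corollary}\label{coroll:control}
Let $D\geq2$. Consider an $n$-node BN with a $D$-regular dependency graph, in which $f_i=1$ exactly when at least $\tau_i$ of the in-neighbors of $x_i$ equal $1$, where $\tau_i\in[D]$. If $U$ renders the BN controllable, then $|U|\geq n/(2D^2-2D+1)$. In particular, for majority rules on a $(2k+1)$-regular dependency graph with $k\geq1$,
\begin{equation}\label{eq:new}
|U|\;\geq\;\frac{n}{8k^2+4k+1}.
\end{equation}
\end{corollary}

\begin{proof}
We may assume that $|U|<n$. By Proposition \ref{prop:surjective}, the update functions of the uncontrolled nodes form a surjective $D$-threshold map with $m=n-|U|$. Apply Theorem \ref{thm:main}.
\end{proof}

We now check that these results contain those of \cite{FWC}, including the explicit constant. In the majority case, the bounds proved there are $m/n\leq1-d_{2k+1}$ and $|U|\geq d_{2k+1}n$, where
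\begin{equation}
d_{2k+1}=\frac{2k\lambda}{4k^2(4k+3)+(2k+1)\lambda},\qquad \lambda=-\log_2(4u).
\end{equation}
Here $u$ is the probability that two $(2k+1)$-ary majority functions with exactly one common input take the values $0$ and $1$, respectively, on uniformly random inputs.

Put $\beta\coloneqq4^{-k}\binom{2k}{k}=\prod_{i=1}^k\frac{2i-1}{2i}\leq\frac12$. Given the common input, the two values are independent, and each agrees with that input with probability $(1+\beta)/2$. Thus $4u=1-\beta^2$ and $0<\lambda\leq\log_2(4/3)<1/2$. Consequently, for every $k\geq1$,
\begin{equation}
d_{2k+1}\;<\;\frac{\lambda}{8k^2+6k}\;<\;\frac12\cdot\frac{1}{8k^2+4k+1}.
\end{equation}
The constant in \eqref{eq:new} is therefore always more than twice the earlier one. For $k=1$ it is $1/13\approx0.077$, against $d_3\approx0.028$. Since $\beta^2\sim1/(\pi k)$, the ratio of the two constants is asymptotic to $(\pi\ln2)k$ as $k\to\infty$.

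\section{Conclusions}\label{section:conclusions}

The linear lower bound of Fok, Wong and Ching for majority BNs with $(2k+1)$-regular dependency graphs follows from one inequality and a dimension count. This argument raises the constant from order $k^{-3}$ to order $k^{-2}$, and it applies to unweighted threshold rules on regular dependency graphs of any degree $D\geq2$.

Two questions remain. The first concerns the true dependence on $k$. The majority BNs constructed in \cite[Theorem 3.17]{FSAC} are controllable with a proportion of control nodes tending to $k/(2k+2)$, and we do not know whether a positive proportion independent of $k$ is always necessary. The second concerns rules with unequal positive weights, such as the majority functions with a tie-breaking input studied in \cite{FSAC}. Our proof of Lemma \ref{lemma:signs} uses the equality of the weights, and it would be interesting to find a substitute for these rules.

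\begin{thebibliography}{9}

\bibitem{Kauffman}
S.~A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, \emph{J. Theoret. Biol.} 22 (1969), 437--467.

\bibitem{Weiss}
E.~Weiss, M.~Margaliot and G.~Even, Minimal controllability of conjunctive Boolean networks is NP-complete, \emph{Automatica} 92 (2018), 56--62.

\bibitem{Sun}
L.~Sun et al., On the number of control nodes in Boolean networks with degree constraints, arXiv:2502.03839, 2025.

\bibitem{FSAC}
C.~H. Fok, L.~Sun, T.~Akutsu and W.-K. Ching, On the number of control nodes of threshold and XOR Boolean networks, arXiv:2509.16077, 2025.

\bibitem{FWC}
C.~H. Fok, C.-W. Wong and W.-K. Ching, On the minimal controllability of Boolean networks with $k$-regular dependency graphs, arXiv:2611.08101, 2026.

\bibitem{Rosenthal}
H.~P. Rosenthal, A characterization of Banach spaces containing $l^1$, \emph{Proc. Nat. Acad. Sci. U.S.A.} 71 (1974), 2411--2413.

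\bibitem{MS}
S.~Mendelson and G.~Schechtman, The shattering dimension of sets of linear functionals, \emph{Ann. Probab.} 32 (2004), 1746--1770.

\end{thebibliography}

\end{document}
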